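# On the testability of calibration for survival models with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration of a competing-risks model is assessed on censored data, often assuming only that censoring is independent of the outcome given the covariates. We determine what can then be tested when the censoring law is otherwise unknown, each patient drops out with probability at most $\gamma\in(0,1)$, and the covariates are continuously distributed given the prediction. For bounded hazards, a closed convex notion of calibration has a valid and consistent test if and only if it constrains the cause-specific hazards separately for each patient and each time. This holds for every $\gamma$, and for pointwise asymptotic as well as finite-sample validity. For predicted hazards away from zero and from the bound, the criterion excludes marginal calibration, D-calibration, calibration plots and auto-calibration. It admits the stronger hypothesis that the model is exactly right. Without a known bound on the hazards, we then characterize which violations of a moment-based notion remain detectable, and show that a penalized imputation detects each of them. For marginal calibration, the sharp worst-case detection threshold is $\gamma(1-\gamma)^{(1-\gamma)/\gamma}$.

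## 1 INTRODUCTION: WHAT CAN CENSORED DATA *REFUTE*?

*The model gives my patients a risk of 75%, and the registry estimate is 50%. Is the model miscalibrated?* With complete follow-up and many patients, it is. With censoring, the answer depends on who left the study.

Alberge et al. (2026) propose two calibration measures for competing risks, each with a test. Marginal calibration compares the average predicted cumulative incidence functions (CIFs) with the population ones. CR D-calibration checks that normalized predicted CIFs are uniform at the event times, and imputes censored patients with the model itself. Their framework lets censoring depend on the covariates and does not model it. They also argue that existing checks each capture a single direction, such as one horizon or one cause.

This raises a more basic question: which notions of calibration can be tested without a censoring model? Weak notions are usually considered the easy ones to check, and exact individual risks an unreachable ideal (Van Calster et al., 2016). We show that unknown censoring reverses this order. A weak notion lets the errors of different patients cancel, and censoring can undo the cancellation in a way that no sample reveals.

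**Contributions.** We work under Assumptions 1–3 below.

- For bounded hazards, we characterize all testable closed convex notions of calibration (Theorem 1). For every other such notion, any consistent test has type I error tending to one along a subsequence, under a single fixed calibrated distribution.
- Without the hazard bound, and for any notion given by moment conditions, we identify exactly the detectable alternatives. We give a valid test for each (Theorem 2).
- In the same setting, we compute the largest marginal calibration error that can be undetectable (Theorem 3).

## 2 BACKGROUND

### 2.1 Problem formulation: testing in the competing-risks setting

Fix a horizon $\tau$ and $K\ge1$ causes. The outcome is $Y=(T^*,\Delta^*)\in(0,\tau]\times\{1,\dots,K\}$, or $Y=(\infty,0)$ for a patient who is event-free at $\tau$. Throughout, outcome laws have absolutely continuous CIFs. For such a law $m$, we write $F_k^m$ for its CIFs, $S^m=1-\sum_kF_k^m$ for its survival function, and $\lambda^m=(\lambda_k^m)_k$ for its cause-specific hazards.

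The covariates $X$ lie in a standard Borel space. A fixed model predicts an outcome law $V=V(X)$, whose distribution we call $\mu$. The true law of $Y$ given $X$ is $M=M(X)$. The censoring time is $C\in(0,\tau)\cup\{\infty\}$. We observe $(X,Y)$ if $T^*\le C$ and $(X,C)$ otherwise, for $n$ independent patients. The law of $X$ is fixed. Tests may know it and may use all of $X$.

**Assumption 1** (*Conditionally independent censoring*). $Y\perp C\mid X$.

**Assumption 2** (*Bounded dropout*). $\mathbb P(C<\tau\mid X)\le\gamma$ for a known $\gamma\in(0,1)$. We set $g=1-\gamma$.

**Assumption 3** (*The prediction does not identify the patient*). The conditional law of $X$ given $V$ has no atoms.

Assumption 3 holds for tree ensembles with one continuous covariate. It also holds for cause-specific Cox models with more than $K$ covariates that have a joint density.

A *scenario* is a measurable choice of $M(\cdot)$ and of the law of $C$ given $X$ that satisfies Assumptions 1 and 2.

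**Definition 1** (*Notions of calibration*). A *notion* is a nonempty set $\mathcal N$ of laws of $(V,M)$ with first marginal $\mu$. It is an *outcome notion* if it has the form
$$\mathbb E f(V,Y)\le0\quad\text{for all }f\in\mathcal F,$$
for a family $\mathcal F$ of bounded measurable functions, and is satisfied by the oracle $M=V$.

The usual definitions are outcome notions.

- *Marginal calibration* uses $f=\pm(\mathbb 1_{T^*\le t,\Delta^*=k}-F^V_k(t))$.
- *Calibration plots* multiply these functions by bounded functions of $F_k^V(t)$.
- *Auto-calibration* multiplies them by bounded functions of $V$.
- *CR D-calibration*, in its uncensored form and with $\tau$ in place of $\infty$, uses $f=\pm(\mathbb 1_{\Delta^*=k,\,F_k^V(T^*)\le\rho F_k^V(\tau)}-\rho F_k^V(\tau))$ for $\rho\in[0,1]$.

Subtracting a positive constant from each $f$ gives versions with a tolerance.

**Definition 2** (*Testability*). Fix $\alpha\in(0,1)$. Tests $\phi_n$ are *consistent* if $\mathbb E\phi_n\to1$ in every scenario violating $\mathcal N$. The notion is *testable* if some consistent tests have $\limsup_n\mathbb E\phi_n\le\alpha$ in every scenario satisfying $\mathcal N$.

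No uniformity over scenarios is required.

### 2.2 Related work

**Calibration in survival analysis.** D-calibration is due to Haider et al. (2020). Dening et al. (2026) observe that its test becomes conservative under heavy censoring. Jonkers et al. (2026) construct proper scores that use the censoring law. Resin et al. (2026) organize notions of calibration for uncensored outcomes. We know of no earlier characterization of the notions that remain testable under censoring.

**Impossibility results.** The closest work is Robins and Ritov (1997). They show that, without smoothness, a mean cannot be estimated uniformly when missingness depends on continuous covariates in an unknown way. Shah and Peters (2020) prove a related result for testing conditional independence. We borrow from both the device of hiding heterogeneity at a fine scale of $X$. These results treat particular targets, whereas Theorem 1 is an equivalence over all closed convex hypotheses. Its condition is a version of *rectangularity* for sets of priors (Epstein and Schneider, 2003). Its positive direction uses standard martingale residuals (Lin et al., 1993).

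**Dependent censoring.** Tsiatis (1975) and Peterson (1976) describe what is lost when censoring depends on the outcome. The penalty in Section 4 is a time-ordered relative of the quantile-based bounds of sensitivity analysis (Dorn and Guo, 2023).

## 3 WHICH NOTIONS OF CALIBRATION CAN BE TESTED?

### 3.1 A characterization

In this section only, we add the following restriction.

**Assumption 4** (*Bounded hazards*). $V$ and $M$ take values in the set $\mathbb M$ of laws with hazards in $[0,B]^K$, for a known $B>0$.

With the supremum norm on CIFs, $\mathbb M$ is compact and convex. A notion is *closed* if it is weakly closed. It is *convex* if mixing two populations that satisfy it gives a population that satisfies it. Outcome notions have both properties (Appendix A.5).

**Definition 3** (*Hazard notions*). $\mathcal N$ is a *hazard notion* if there are nonempty closed convex sets $\Gamma(v,t)\subset[0,B]^K$, measurable in $(v,t)$, such that $\mathcal N$ is the condition
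$$\lambda^M(t)\in\Gamma(V,t)\quad\text{almost surely, for almost every }t\in[0,\tau].$$

**Theorem 1** (Testable notions). *Under Assumptions 1–4, the following are equivalent for a closed convex notion $\mathcal N$.*

1. *$\mathcal N$ is testable.*
2. *$\mathcal N$ has consistent tests whose level is at most $\alpha$ at every sample size.*
3. *$\mathcal N$ is a hazard notion.*

*If these fail, then for any consistent tests there is a scenario satisfying $\mathcal N$ in which $\limsup_n\mathbb E\phi_n=1$.*

*Call $\mathcal N$ patient-wise if it has the form "$(V,M)\in L$ almost surely" with $L$ closed. For such notions, Assumption 3 can be weakened to: $X$ has no atoms.*

*Proof sketch.* Interleave two types of patients finely in $X$, and let one type drop out at time $c$. The data then look like those of a single type whose future is tilted towards the patients who stayed. A testable notion must be stable under this operation. One tilt is small when $\gamma$ is small, but a chain of tilts amplifies geometrically. A rare subgroup can therefore impose its law on the whole population, which rules out any averaging over patients. A second argument joins the past of one admissible law to the future of another, which rules out any averaging over time. See Appendix A. ∎

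### 3.2 Consequences for existing measures

**Corollary 1.** *Under Assumptions 1–4, suppose the predicted hazards lie in $[\beta,B-\beta]$ for some $\beta>0$. The following notions are not testable:*

- *(a) any outcome notion that some scenario violates, including the four listed in Section 2.1;*
- *(b) correctness at one horizon $t_0\in(0,\tau]$: $F_k^M(t_0)=F_k^V(t_0)$ for all $k$, almost surely;*
- *(c) for $K\ge2$, correctness of one CIF: $F_1^M=F_1^V$ on $[0,\tau]$, almost surely.*

*For (b) and (c), it suffices that $X$ has no atoms.*

The proof is in Appendix A.5. In contrast, the following are hazard notions, and hence testable:

- the oracle hypothesis $M=V$;
- correctness of one cause-specific hazard, $\lambda_1^M=\lambda_1^V$;
- correctness up to a hazard ratio, $e^{-\epsilon}\lambda_k^V\le\lambda_k^M\le e^{\epsilon}\lambda_k^V$.

Parts (b) and (c) give an exact reason to assess causes and horizons together. The whole array of individual CIFs can be tested, while a single row or column cannot. Alberge et al. (2026) prove that their imputed CR D-calibration vanishes at the oracle, so it is a legitimate check of $M=V$. By (a), no test based on it is both valid and consistent for D-calibration of the uncensored outcomes.

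## 4 HOW MUCH MISCALIBRATION CAN STILL BE DETECTED?

An untestable notion can still be refuted when the error is large enough. We now drop Assumption 4, so that tests must be valid whatever the size of the hazards. Let $Q$ be the law of one observation in a scenario. We call $Q$ *detectable* if, for some $n$, some test of level $\alpha$ for $\mathcal N$ has power greater than $\alpha$ at $Q$.

### 4.1 Penalized imputation

**Definition 4** (*Completion*). A *completion* of $Q$ is a law of $(X,Y,C)$ such that:

- $C\le T^*$ whenever $C<\infty$;
- $\mathbb P(C<\infty\mid X,Y)\le\gamma$;
- recording $(X,C)$ when $C<\infty$, and $(X,Y)$ otherwise, gives $Q$.

In a completion, censoring may depend on the outcome.

**Definition 5** (*Penalized imputation*). Let $f$ be a finite nonnegative combination of elements of $\mathcal F$. Let $b(x,t)$ be bounded, measurable and nondecreasing in $t\in(0,\tau]\cup\{\infty\}$. Set
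$$
\psi_{f,b}=\begin{cases}
b(X,C)&\text{if the patient is censored},\\[2pt]
f(V,Y)-\dfrac\gamma g\,\big(b(X,T^*)-f(V,Y)\big)_+&\text{otherwise.}
\end{cases}
$$

The function $b$ imputes the censored patients. The penalty on the observed patients pays for the possibility that this imputation is too large.

**Theorem 2** (Detectable alternatives). *Under Assumptions 1–3, let $\mathcal N$ be an outcome notion and $Q$ the observed law of a scenario. The following are equivalent.*

1. *$Q$ is detectable.*
2. *No completion of $Q$ satisfies the moment conditions of $\mathcal N$.*
3. *$\mathbb E_Q\psi_{f,b}>0$ for some $f$ and $b$.*

*For any fixed $f$ and $b$, rejecting when the sample mean of $\psi_{f,b}$ exceeds $\|\psi_{f,b}\|_\infty\sqrt{2\log(1/\alpha)/n}$ has level $\alpha$ for every $n$. Its power tends to one whenever $\mathbb E_Q\psi_{f,b}>0$.*

*Proof sketch.* Dependence of censoring on the outcome can be imitated by dependence on the fine scale of $X$. The equivalence of 2 and 3 is a minimax argument. See Appendix B. ∎

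Conditional independence therefore makes no additional alternative detectable, compared with the dropout bound alone.

### 4.2 The sharp threshold for marginal calibration

**Theorem 3** (Detection threshold). *Under Assumptions 1–3, let $\varepsilon^*(\gamma)=\gamma(1-\gamma)^{(1-\gamma)/\gamma}$.*

1. *If $|\mathbb E F_k^M(t)-\mathbb EF_k^V(t)|>\varepsilon^*(\gamma)$ for some $k$ and $t$, the scenario is detectable as a violation of marginal calibration.*
2. *There is a model and a scenario, with $C$ independent of $(X,Y)$, in which this error equals $\varepsilon^*(\gamma)$ and which is undetectable for every outcome notion.*

*Proof sketch.* For every event $E$ and every completion, we prove $M(E)\le\mathbb P(Y\in E\mid X)^{1-\gamma}$ (Appendix C). The maximum of $p^{1-\gamma}-p$ over $[0,1]$ is $\varepsilon^*(\gamma)$. Part 2 is proved in the next section. ∎

## 5 WORKED EXAMPLE

We use proportional censoring (Koziol and Green, 1976). Let $X$ have no atoms and set $a=\log(1/g)/(\gamma\tau)$. The model gives every patient the hazard $a$ for cause 1 and zero for the other causes. The true hazard is $ga$ for cause 1 and zero for the others. Dropout occurs independently at rate $\gamma a$ on $(0,\tau)$, so $\mathbb P(C<\tau)=\gamma$. The marginal error at $\tau$ is
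$$e^{-ga\tau}-e^{-a\tau}=g^{g/\gamma}-g^{1/\gamma}=\varepsilon^*(\gamma).$$

In the data, patients exit at rate $a$, and each exit is a censoring with probability $\gamma$. The same data arise if $Y\sim V$ and each event is replaced, with probability $\gamma$, by a censoring at the same instant. This completion gives $(V,Y)$ its oracle law, so it satisfies every outcome notion. By Theorem 2 the scenario is undetectable, which proves part 2 of Theorem 3.

| Dropout bound $\gamma$ | Predicted risk | True risk | Undetectable error |
|---|---|---|---|
| 0.10 | 0.651 | 0.613 | 0.039 |
| 0.25 | 0.684 | 0.578 | 0.105 |
| 0.50 | 0.750 | 0.500 | 0.250 |
| 0.80 | 0.866 | 0.331 | 0.535 |

*Table 1: Values in the example, rounded. The third row is the opening question.*

A test of $M=V$ rejects this model with probability tending to one. The data can show that the model is wrong, but not that it is miscalibrated.

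## 6 DISCUSSION AND CONCLUSION

**Limitations.** The negative results use risks and censoring laws that vary rapidly with $X$. They do not apply when a smooth or parametric censoring model is trusted. Theorem 1 covers closed convex notions, and its proof uses dropout at fixed times. Theorems 2 and 3 assume no known bound on the hazards, and such a bound could make more alternatives detectable. The test in Theorem 2 depends on the alternative through $f$ and $b$. Finally, we treat calibration as the null hypothesis, so not rejecting it does not certify a model.

**Conclusion.** In our setting, a calibration test that is valid and consistent without a censoring model must be a test of individual hazards. Any other closed convex notion requires either further assumptions or a region where miscalibration goes unnoticed. For outcome notions without a hazard bound, Theorems 2 and 3 identify this region.

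# SUPPLEMENTARY MATERIALS

We use two standard facts. If the law of $X$ given a statistic $W(X)$ has no atoms, its conditional probability integral transform is a uniform function of $X$ independent of $W$. The digits of this variable give several independent uniforms. Also, any conditional law on a standard Borel space can be realized as a measurable function of the conditioning variable and an independent uniform.

We write $\{u\}$ for the fractional part of $u$. We write $dy$ for Lebesgue measure on each cause plus a unit mass at $(\infty,0)$.

## A PROOF OF THEOREM 1 AND COROLLARY 1

The implication 2 ⇒ 1 is immediate. Section A.1 proves 3 ⇒ 2. Sections A.2–A.4 prove 1 ⇒ 3 and the remaining claims.

### A.1 Hazard notions are testable

For a measurable $h(x,t)\in[-1,1]^K$, let $\sigma_h(x,t)=\max_{\lambda\in\Gamma(V(x),t)}\langle h(x,t),\lambda\rangle$ and
$$R_h=h_{\Delta^*}(X,T^*)\,\mathbb 1_{T^*\le C\wedge\tau}-\int_0^{T^*\wedge C\wedge\tau}\sigma_h(X,t)\,dt .$$
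This quantity is observed, and $|R_h|\le 1+KB\tau$. By Assumption 1,
$$\mathbb ER_h=\mathbb E\int_0^\tau\mathbb P(C\ge t\mid X)\,S^M(t)\,\big[\langle h(X,t),\lambda^M(t)\rangle-\sigma_h(X,t)\big]\,dt .$$
Under $\mathcal N$, this is nonpositive.

If $\mathcal N$ fails, take $h=(\lambda^M-\Pi\lambda^M)/B$, where $\Pi$ is the Euclidean projection on $\Gamma(V,t)$. The bracket equals $\|\lambda^M-\Pi\lambda^M\|^2/B$ and its weight is at least $ge^{-KB\tau}$. Hence $\mathbb ER_h>0$.

Let $(h_j)_{j\ge1}$ list the rational-valued simple functions into $[-1,1]^K$ over a countable algebra that generates the Borel sets. They approximate any $h$ in $L^1(\mathbb P_X\otimes dt)$, and $h\mapsto\mathbb ER_h$ is continuous in this norm. So $\mathbb ER_{h_j}>0$ for some $j$.

Reject if, for some $j$, the sample mean of $R_{h_j}$ exceeds $(1+KB\tau)\sqrt{2\log(2^j/\alpha)/n}$. Hoeffding's inequality and a union bound give level $\alpha$. The law of large numbers gives consistency. ∎

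### A.2 Testable notions are stable under pooling

Let $m_0,m_1\in\mathbb M$, $w\in[0,1]$, $\eta\in[g,1]$ and $c\in[0,\tau)$. Write $m^{>c}$ for the law $m$ conditioned on $T^*>c$. The *pool* is the law that agrees with $(1-w)m_0+wm_1$ up to time $c$ and that, given $T^*>c$, equals
$$(1-\theta)m_0^{>c}+\theta m_1^{>c},\qquad\theta=\frac{wS^{m_1}(c)}{\eta(1-w)S^{m_0}(c)+wS^{m_1}(c)}.\tag{1}$$
At each time, its hazard is a convex combination of those of $m_0$ and $m_1$. It therefore lies in $\mathbb M$.

For $c>0$, consider two types of patients. Type 0 has law $m_0$ and drops out at $c$ with probability $1-\eta$. Type 1 has law $m_1$ and never drops out. Mix their observed laws with weights $1-w$ and $w$. Comparing the masses before, at and after $c$, the result is the observed law of a *pooled patient*. This patient has the pool as outcome law and drops out at $c$ with probability
$$\frac{(1-\eta)(1-w)S^{m_0}(c)}{(1-w)S^{m_0}(c)+wS^{m_1}(c)}\le\gamma .$$

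Now let $(V,m_0,m_1,w,\eta)$ be random, with $V\sim\mu$. Let $P_0$ be the law of $(V,M)$ when $M=m_1$ with probability $w$ and $M=m_0$ otherwise. Let $P_1$ be its law when $M$ is the pool. We call $\mathcal N$ *stable* if $P_0\in\mathcal N$ implies $P_1\in\mathcal N$, for all such variables and all $c\in[0,\tau)$. Taking $m_0=m_1$ on an event leaves that part of the population unchanged.

**Lemma 1.** *If a closed notion is not stable, then any consistent tests have $\limsup_n\mathbb E\phi_n=1$ in some scenario satisfying it.*

*Proof.* The pool is continuous as $c\downarrow0$. By closedness, we may therefore assume that $P_0\in\mathcal N$ and $P_1\notin\mathcal N$ with $c>0$. Put $P_s=(1-s)P_0+sP_1$, and let $s^*<1$ be the largest $s$ with $P_s\in\mathcal N$.

Take independent uniform functions $U_1,U_2,U_3$ of $X$, independent of $V$. Realize $(m_0,m_1,w,\eta)$ as a function of $(V,U_1)$. According to $U_2$, each patient will be either pooled or *split at resolution* $r\in\{1,2,\dots\}$. A split patient has type $\chi_r=\mathbb 1_{\{rU_3\}<w}$. If the pooled values of $U_2$ have measure $s$, then $(V,M)\sim P_s$, whatever the resolutions.

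*High resolution imitates pooling.* We have $\chi_r\to w$ weak\* in $L^\infty(\mathbb P_X)$. For constant $w$, this follows by conditioning on $U_3$ and applying the Riemann–Lebesgue lemma for periodic functions. For general $w$, bound $w$ above and below by simple functions.

Fix $n$ and a test. Split the patients of one set at resolution $r$ and keep the others fixed. The rejection probability is a finite sum of integrals of fixed bounded functions against products $\prod_{i\in I}\chi_r(x_i)$, with $I\subset\{1,\dots,n\}$. These products converge weak\*, since tensor products span a dense subspace of $L^1(\mathbb P_X^n)$. So the rejection probability converges to its value when that set is pooled.

*Construction of one scenario.* Start with the patients $U_2\le s^*$ pooled and all others split at resolution 1. Set $n_0=1$. At step $j\ge1$, take an interval $I_j\subset(s^*,1]$ of length $2^{-j}(1-s^*)/n_{j-1}$, next to the previous ones.

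Pooling the patients with $U_2\in I_j$ would give the law $P_{s^*+|I_j|}\notin\mathcal N$. By consistency, the rejection probability would then exceed $1-2^{-j}$ at some $n_j>n_{j-1}$. Instead, split these patients at a resolution so high that the rejection probability at $n_j$ exceeds $1-2\cdot2^{-j}$.

The final scenario has law $P_{s^*}\in\mathcal N$. It differs from the scenario of step $j$ on a set of covariates of probability at most $2^{-j}/n_j$. Hence $\mathbb E\phi_{n_j}\ge1-3\cdot2^{-j}$. ∎

### A.3 Stability forces locality

Let $\mathcal N$ be closed, convex and stable. Let $\mathcal L$ be the set of measurable maps $m:\mathbb M\to\mathbb M$ for which the law of $(V,m(V))$ lies in $\mathcal N$. It is closed under convergence in $\mu$-probability.

**Lemma 2** (Locality in patients). *$\mathcal L$ is nonempty. If $P\in\mathcal N$ and $m(v)$ lies in the support of $P(\cdot\mid V=v)$ for $\mu$-almost every $v$, then $m\in\mathcal L$.*

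*Proof.* **Averaging.** Let $(V,M)\sim P$, and let $\xi$ be a binary variable on the same space. Pool two copies of $M$ that are independent given $(V,\xi)$, with $w=1/2$ and $\eta=1$. The result is their average. Repeating this gives the average of $2^j$ copies. By the law of large numbers and closedness, the law of $(V,\mathbb E[M\mid V,\xi])$ is in $\mathcal N$. Taking $\xi$ constant shows that $\mathcal L\ne\emptyset$.

Fix $\epsilon>0$. The function $p(v)=P(\|M-m(v)\|\le\epsilon\mid V=v)$ is positive almost everywhere. Choose $w_0\in(0,1)$ with $\mu(p\ge w_0)\ge1-\epsilon$. By random thinning, construct $\xi$ such that $\mathbb P(\xi=1\mid V)=w_0$ and such that, when $p(V)\ge w_0$, the event $\xi=1$ implies $\|M-m(V)\|\le\epsilon$.

Put $m_i(V)=\mathbb E[M\mid V,\xi=i]$. Then $\|m_1-m\|\le\epsilon$ with probability at least $1-\epsilon$. It thus suffices to prove $m_1\in\mathcal L$.

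**Amplification.** For an integer $N$, call $m_0+\frac jN(m_1-m_0)$ *level* $j$. Call a probability vector $\nu$ on $\{0,\dots,N\}$ *admissible* if drawing the level from $\nu$, independently of $V$, gives a law in $\mathcal N$. We know that $(1-w_0)\delta_0+w_0\delta_N$ is admissible. Pooling small portions of these two levels, with $\eta=1$ and $w=j/N$, gives an admissible $\nu^0$ with positive entries and $\nu^0_N\ge w_0/2$.

Now pool mass $1/g$ from level $j-1$ with mass 1 from level $j+1$, using $\eta=g$ and $c=0$. By (1), $\theta=1/2$, so the pool is level $j$. With $e_j=\delta_j-\delta_{j-1}$, this changes the level distribution in the direction
$$d_j=g^{-1}e_j-e_{j+1},\qquad1\le j\le N-1.$$
These directions telescope:
$$\sum_{i=j}^{N-1}g^{\,i-j+1}d_i=e_j-g^{N-j}e_N .$$
Raising unit mass to level $j$ thus costs only mass $g^{N-j}$ at the top level.

Choose $\ell\ge1$ with $g^\ell/\gamma\le w_0/2$, take $N>\ell$, and set
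$$\nu^1=\nu^0+\sum_{j=1}^{N-\ell}\nu^0(\{0,\dots,j-1\})\,\big(e_j-g^{N-j}e_N\big).$$
The terms in $e_j$ move all the mass below level $N-\ell$ up to that level. The terms in $e_N$ remove at most $g^\ell/\gamma\le\nu_N^0$ from the top. So $\nu^1$ is a probability vector supported on $\{N-\ell,\dots,N\}$, and $\nu^1-\nu^0$ is a nonnegative combination of the $d_j$.

For $s<1$, all entries along the segment from $\nu^0$ to $(1-s)\nu^0+s\nu^1$ are at least $(1-s)\min_j\nu_j^0>0$. We can therefore traverse this segment in finitely many small steps, each of which pools disjoint portions of the available mass. By stability and closedness, $\nu^1$ is admissible. Since $\ell$ does not depend on $N$, letting $N\to\infty$ gives $m_1\in\mathcal L$. ∎

**Lemma 3** (Locality in time). *Let $m_0,m_1\in\mathcal L$ and $c\in(0,\tau)$. The map that has the hazards of $m_0$ before $c$ and those of $m_1$ after $c$ belongs to $\mathcal L$.*

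*Proof.* All quantities below are functions of $v$. For $s,z\in[0,1]$, put $Z_s=(1-s)/S^{m_0}(c)+s/S^{m_1}(c)$. Let $m_{s,z}$ agree up to time $c$ with
$$\frac1{Z_s}\Big(\frac{1-s}{S^{m_0}(c)}\,m_0+\frac{s}{S^{m_1}(c)}\,m_1\Big),$$
so that its survival at $c$ is $1/Z_s$. Let its law given $T^*>c$ be $(1-z)m_0^{>c}+zm_1^{>c}$. The set $R=\{(s,z):m_{s,z}\in\mathcal L\}$ is closed and contains $(0,0)$ and $(1,1)$. We must show that $(0,1)\in R$.

Take two points of $R$, and pool $m_{s,z}$ with $m_{s',z'}$ using $w=Z_{s'}/(Z_s+Z_{s'})$. The two types contribute equal masses of survivors at $c$, so (1) gives
$$\Big(\frac{s+s'}2,\ \frac{\eta z+z'}{1+\eta}\Big)\in R .$$
Taking $\eta=1$ shows that $R$ is convex. Thus $h(s)=\max\{z:(s,z)\in R\}$ is concave, and $s\le h(s)\le1$. Taking $\eta=g$ gives
$$(1+g)h(s)\ge g\,h(s-\delta)+h(s+\delta).$$
Letting $\delta\downarrow0$, we get $\gamma h'(s)\le0$ wherever $h$ is differentiable. So $h$ is nonincreasing on $(0,1)$. Since $h(s)\ge s$, it equals 1 there. Closedness gives $(0,1)\in R$. ∎

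### A.4 End of the proof of Theorem 1

We use a theorem of Hiai and Umegaki (1977). On a finite measure space, let $\mathcal H\subset L^1(\Omega;\mathbb R^K)$ be nonempty and closed. Suppose $\mathbb 1_A\lambda+\mathbb 1_{A^c}\lambda'\in\mathcal H$ for all $\lambda,\lambda'\in\mathcal H$ and all measurable $A$. Then $\mathcal H$ is the set of integrable selections of a measurable closed-valued map $\Gamma$. Moreover, $\Gamma$ is almost everywhere the pointwise closure of a sequence in $\mathcal H$.

Identify $\mathcal L$ with its set of hazard fields $\lambda^{m(v)}(t)$ in $L^1(\mu\otimes dt)$. It is nonempty and closed. The sets $A$ along which any two of its elements can be spliced are closed under complements, finite intersections and monotone limits. They therefore form a $\sigma$-algebra.

This $\sigma$-algebra contains $\mathbb M\times[0,c]$ by Lemma 3. It contains $A'\times[0,\tau]$ for every Borel $A'$, by Lemma 2 applied to the equal mixture of the two populations. So it contains all Borel sets, and the theorem provides $\Gamma$.

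Alternate $\lambda$ and $\lambda'$ on finer and finer equal time intervals. For each $v$, the resulting CIFs converge to those of the hazard $(\lambda+\lambda')/2$. Thus $\mathcal L$ is convex in the hazards, and $\Gamma$ is convex almost everywhere. On the exceptional null set, redefine $\Gamma$ as $[0,B]^K$.

Any law $P$ with first marginal $\mu$ is the law of $(V,m(V,U))$, with $U$ an independent uniform. Suppose $P\in\mathcal N$. By Fubini's theorem and Lemma 2, $m(\cdot,u)\in\mathcal L$ for almost every $u$, so $\lambda^M(t)\in\Gamma(V,t)$ almost everywhere. Conversely, if this constraint holds, then $m(\cdot,u)\in\mathcal L$ for almost every $u$. Then $P$ is a mixture of elements of the compact convex set $\mathcal N$, so $P\in\mathcal N$.

A stable closed convex notion is therefore a hazard notion. With Lemma 1, this proves 1 ⇒ 3 and the claim on the type I error.

**Patient-wise notions.** For these, Lemma 2 is immediate from the definition. Lemma 3 only requires $\mathcal L$ to be closed under pooling at $c>0$. Suppose that the pool of two elements of $\mathcal L$ violates the constraint on a set of covariates of probability $p>0$.

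Repeat the construction of Lemma 1, starting with every patient split at resolution 1. Let $U_3$ be any uniform function of $X$. Replace the events $U_2\in I_j$ by disjoint subsets of the violating set, with probabilities $2^{-j}p/n_{j-1}$. Split patients always satisfy the constraint, while pooling any of these subsets violates it. The weak\* convergence did not use the independence of $U_3$. So the argument only needs $X$ to have no atoms. ∎

### A.5 Proof of Corollary 1

Outcome notions are clearly convex. For bounded continuous $f$, the map $P\mapsto\mathbb Ef(V,Y)$ is weakly continuous. Under every $P$, the law of $(V,Y)$ has density at most $\max(B,1)$ with respect to $\mu\otimes dy$. Approximation in $L^1(\mu\otimes dy)$ therefore extends this continuity to bounded measurable $f$. So outcome notions are closed.

**(a)** Put $\epsilon=\beta e^{-KB\tau}/B$. For any $m\in\mathbb M$, the law $m'=(V-\epsilon m)/(1-\epsilon)$ lies in $\mathbb M$, because $S^V\lambda_k^V$ and $S^V(B-\lambda_k^V)$ are both at least $\epsilon B$. Let $M=m$ with probability $\epsilon$ and $M=m'$ otherwise, independently of $V$. Then $(V,Y)$ has its oracle law, so this population satisfies $\mathcal N$.

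If $\mathcal N$ were a hazard notion, $\Gamma$ would contain every constant rational hazard in $[0,B]^K$ almost everywhere. No scenario could then violate $\mathcal N$. The four notions of Section 2.1 are violated when the true hazards are zero.

**(b)** Add a small $\epsilon>0$ to the cause-1 density of $V$ on $(0,t_0/2]$, and subtract it on $(t_0/2,t_0]$. The resulting law $m\in\mathbb M$ satisfies the constraint. Use its hazards before $t_0/2$ and those of $V$ afterwards. The survival at $t_0$ becomes $S^V(t_0)S^m(t_0/2)/S^V(t_0/2)<S^V(t_0)$. Hazard notions are closed under such splicing, so this is not one.

**(c)** Add a small $\epsilon>0$ to the cause-2 density of $V$, which leaves $F_1$ unchanged. Splice this law $m$ with $V$ at any $c\in(0,\tau)$. The cause-1 density after $c$ is multiplied by $S^m(c)/S^V(c)<1$, which violates the constraint.

The notions in (b) and (c) are patient-wise. Theorem 1 concludes in all three cases. ∎

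## B PROOF OF THEOREM 2

Put $\kappa=\gamma/g$.

### B.1 Validity, and 3 ⇒ 1

In any scenario, given $(X,Y)$, the patient is censored with some probability $p\le\gamma$, and then $b(X,C)\le b(X,T^*)$. Write $b=b(X,T^*)$ and $f=f(V,Y)$. Since $p\le(1-p)\kappa$,
$$\mathbb E[\psi_{f,b}\mid X,Y]\le f+p(b-f)-(1-p)\kappa(b-f)_+\le f .$$
So $\mathbb E\psi_{f,b}\le0$ under $\mathcal N$. Hoeffding's inequality gives the level, and the law of large numbers gives the power.

### B.2 Duality: 2 ⇒ 3

Let $Q_0$ be the law of $(X,C)$ restricted to censored patients. Let $Q_1$ be the law of $(X,Y)$ restricted to uncensored patients. For $w\in L^\infty(Q_1)$ with $0\le w\le\kappa$, set
$$\Lambda(w;f,b)=\int b\,dQ_0-\int b\,w\,dQ_1+\int f\,(1+w)\,dQ_1 .$$
Then $\min_w\Lambda(w;f,b)=\mathbb E_Q\psi_{f,b}$.

Kneser's (1952) theorem allows minimum and supremum to be exchanged for a function that is affine in each of two variables ranging over convex sets, provided the minimizing set is compact and the function is continuous on it. Here the set of weights is weak\* compact. So if 3 fails, a single $w$ satisfies $\Lambda(w;f,b)\le0$ for all $f$ and $b$.

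Take $f=0$. The choices $b=\pm\mathbb 1_A(x)$ show that $Q_0$ and $wQ_1$ have the same $X$-marginal. The choices $b=\mathbb 1_A(x)\mathbb 1_{t>s}$, with $s$ rational, show that given $X$, the time $C$ under $Q_0$ is stochastically smaller than $T^*$ under $wQ_1$. Conditional quantiles then couple these two measures with the same $X$ and with $C\le T^*$.

Add to this coupling the measure $Q_1$ with $C=\infty$. The result has observed law $Q$ and satisfies $\mathbb P(C<\infty\mid X,Y)=w/(1+w)\le\gamma$, so it is a completion. Its $(X,Y)$-marginal is $(1+w)Q_1$. Taking $b=0$ shows that it satisfies the moment conditions. Hence 2 fails.

### B.3 Indistinguishability: 1 ⇒ 2

Suppose a completion satisfies the moment conditions. Its $(X,Y)$-marginal is at most $Q_1/g$, so it has a density $p(x,y)$ with respect to $\mathbb P_X\otimes dy$. We modify the completion three times. Each modification preserves the law of $(V,Y)$ and the dropout bound. Each changes the observed law by arbitrarily little in total variation.

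1. *Remove ties.* On the event $C=T^*<\infty$, replace $C$ by $(1-\delta)C$. On this event $(X,C)$ has a density with respect to $\mathbb P_X\otimes dt$, so the change vanishes as $\delta\to0$. Now $C<T^*$ whenever $C$ is finite.

2. *Make the dependence finite-valued.* Let $D$ record the cause and the cell $(t_-,t_+]$ of a dyadic partition that contains $T^*$. For event-free patients, put $t_-=\tau$. Set $C$ to $\infty$ whenever $C>t_-$. Then redraw $C$ from its law given $(X,D)$, independently of $Y$. The first change has vanishing probability as the mesh shrinks. The redraw preserves the censored part of the observed law. The uncensored part converges, because $\mathbb P(C=\infty\mid X,D)\to\mathbb P(C=\infty\mid X,Y)$ in $L^1$ by martingale convergence.

3. *Coarsen the covariates.* Let $\mathcal G$ be generated by $V$ and a finite partition of the covariate space. Replace $p$ by $\bar p=\mathbb E[p(X,y)\mid\mathcal G]$. Keep the law of $C$ given $(X,D)$, in a version that everywhere obeys the dropout bound and has $C\le t_-$ when $C$ is finite. Along partitions that generate the Borel sets, $\bar p\to p$ in $L^1$.

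Call the resulting observed law $Q'$. It is generated by drawing $D=d(X,\xi)$, where $\xi$ is an independent uniform and $d$ depends on $X$ only through $\mathcal G$. Then $Y$ and $C$ are drawn independently given $(X,D)$, with $Y$ drawn from $\bar p$ conditioned on $D$.

By Assumption 3, the law of $X$ given $\mathcal G$ has no atoms. So there is a uniform function $U$ of $X$ independent of $\mathcal G$. For $\zeta=(\zeta_0,\dots,\zeta_{r-1})\in[0,1]^r$, replace $\xi$ by
$$\xi_\zeta=\{rU+\zeta_{\lfloor rU\rfloor}\}.$$
Now $D$ is a function of $X$, so Assumptions 1 and 2 hold and we have a scenario. For every $\zeta$, the variable $\xi_\zeta$ is uniform and independent of $\mathcal G$. The law of $(V,Y)$ is thus unchanged, and the scenario satisfies $\mathcal N$ exactly.

Finally, draw $\zeta$ uniformly. With probability at least $1-n^2/r$, the $n$ patients have distinct values of $\lfloor rU\rfloor$. Given such covariates, their variables $\xi_\zeta$ are independent uniforms, as under $Q'$. Any test $\phi$ of level $\alpha$ therefore has $\mathbb E_{Q'}\phi\le\alpha+n^2/r$. Letting $r\to\infty$ and then $Q'\to Q$ gives $\mathbb E_Q\phi\le\alpha$. ∎

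## C PROOF OF THEOREM 3

**Lemma 4.** *Consider a scenario, any completion $\tilde{\mathbb P}$ of its observed law, and a measurable set $E$ of outcomes. Then $M(E)\le\tilde{\mathbb P}(Y\in E\mid X)^{g}$ almost surely.*

*Proof.* We condition on $X$ throughout. In the scenario, put
$$G(t)=\mathbb P(C\ge t),\qquad H(t)=G(t)S^M(t),\qquad u(t)=M(E\mid T^*\ge t).$$
The function $u$ is continuous where $S^M>0$. By conditional independence,
$$J(t):=H(t)u(t)=Q_1(E\cap\{T^*\ge t\})+\int_{[t,\tau)}u\,dQ_0 .\tag{2}$$
In the completion, put
$$A(t)=\tilde{\mathbb P}(Y\in E,\ T^*\wedge C\ge t),\qquad Z(t)=\tilde{\mathbb P}(Y\notin E,\ t\le C<\infty).$$

Given an outcome with $T^*\ge t$, the probability $z$ of being censored at or after $t$ is at most $\gamma$. The probability of being at risk at $t$ is then at least $z+g\ge z/\gamma$. The total mass at risk is $H(t)$ under both laws. Integrating over the outcomes outside $E$ gives
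$$A+Z/\gamma\le H.\tag{3}$$

Consider the concave function $\Psi(A,Z)=A^g(A+Z/\gamma)^\gamma$. For $A>0$, the weighted arithmetic–geometric mean inequality and (3) give
$$\partial_A\Psi=\Psi\cdot\Big(\frac gA+\frac{\gamma}{A+Z/\gamma}\Big)\ge1,\qquad\partial_Z\Psi=\frac{\Psi}{A+Z/\gamma}\ge\frac\Psi H .$$

Take a grid $0=t_0<\dots<t_N\le\tau$ with $S^M(t_N)>0$. Let $\omega$ bound the oscillation of $u$ on each cell. Write $a_i=A_i-A_{i+1}$ and $z_i=Z_i-Z_{i+1}$, where the index $i$ denotes evaluation at $t_i$. By (2) and by concavity,
$$J_i-J_{i+1}\le a_i+\Big(\frac{J_i}{H_i}+\omega\Big)z_i,\qquad\Psi_i-\Psi_{i+1}\ge a_i+\frac{\Psi_i}{H_i}\,z_i .$$
The second inequality is trivial when $A_i=0$. With $\delta_i=(J_i-\Psi_i)_+$, subtracting gives
$$\delta_i\,(1-z_i/H_i)\le\delta_{i+1}+\omega z_i .$$
Moreover, $z_i\le Q_0([t_i,t_{i+1}))\le S^M(t_i)(G_i-G_{i+1})$, so $1-z_i/H_i\ge G_{i+1}/G_i$. Since $G\ge g$,
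$$\frac{\delta_i}{G_i}\le\frac{\delta_{i+1}}{G_{i+1}}+\frac{\omega z_i}{g},\qquad\text{and hence}\qquad\delta_0\le\frac{\delta_N+\omega}{g}.$$

Refining the grid removes $\omega$. If $S^M(\tau)>0$, take $t_N=\tau$. There $Z=0$ and $J=A=\Psi$, so $\delta_N=0$. Otherwise, let $t_N$ increase to the first zero of $S^M$, so that $\delta_N\le H(t_N)\to0$. In both cases $J(0)\le\Psi(A(0),Z(0))\le A(0)^g$, by (3) and $H(0)=1$. This is the claim. ∎

The function $p^g-p$ is maximized on $[0,1]$ at $p=g^{1/\gamma}$, where it equals $\varepsilon^*(\gamma)$. Apply Lemma 4 to $E=\{T^*\le t,\Delta^*=k\}$ and to its complement, and average over $X$. Every completion then satisfies
$$\big|\tilde{\mathbb P}(T^*\le t,\Delta^*=k)-\mathbb EF_k^M(t)\big|\le\varepsilon^*(\gamma).$$
If the marginal error exceeds $\varepsilon^*(\gamma)$, no completion is marginally calibrated, and Theorem 2 gives part 1. Part 2 was proved in Section 5. ∎
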